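# Exact Level Statistics of the Orthogonal and Symplectic Ensembles with Squared Logarithmic Confinement

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the invariant random matrix ensembles with confining potential exactly equal to $V(\epsilon)=\frac A2\ln^2|\epsilon|$. We ask for the equation of state of the levels on one side of the origin, with the levels on the other side acting as their reservoir. For $\beta=1,2,4$ and every $A>0$ we obtain it in closed form. It gives the exponential decay rate $a$ of the probability of a large spacing and the slope $\eta$ of the number variance. For $\beta=1,4$ we also find the bulk Pfaffian kernel, and hence all correlation functions. For $\beta=1$ the results on the variance and the kernel assume an even matrix size. At $\beta=1$, $A=0.4$, the point which Canali matched to the Anderson transition by Monte Carlo simulation, the formulas give $\eta\approx0.323$ and $a\approx1.907$. For $\beta=1,4$ the approximation by a $\sin/\sinh$ kernel has an error in $\eta$ of relative order $1/A$, rather than an exponentially small one.

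## I. Introduction

The energy levels of a disordered metal follow the Wigner-Dyson statistics, and those of an insulator are uncorrelated. At the Anderson transition a third kind of statistics is observed [1,2]. It keeps the level repulsion at short distances, but has two Poissonian features at long distances. The number variance grows as $\eta\langle n\rangle$, and the probability of a spacing larger than $\sigma$ decays as $e^{-a\sigma}$.

Both features occur in invariant random matrix ensembles (RME) whose confining potential grows as $\ln^2|\epsilon|$. A unitary ensemble of this kind was solved with $q$-Hermite polynomials in Ref. [3], and its number variance was found in Ref. [4]. Canali and Kravtsov [5] discovered that a level at $\epsilon$ also repels the levels near $-\epsilon$. This "ghost" correlation allows a linear variance to coexist with the normalization sum rule. Bogomolny, Bohigas and Pato [6] pointed out that the spectrum has an underlying crystal structure.

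The standard Anderson model has orthogonal symmetry, for which no such solution was available. Canali [7] therefore simulated the plasma of eigenvalues. At $A\approx0.4$ he reproduced the critical spacing distribution, whose tail has $a\approx1.9$. At the same $A$ he measured $\eta=0.32\pm0.02$, close to the Anderson value, and he left open whether this was a coincidence.

The closest analytical work is that of Nishigaki [8]. He discards the non-translationally invariant terms of the unitary kernel, which are exponentially small at large $A$. This leaves a kernel of the form
$$\frac{b}{\pi}\,\frac{\sin\pi r}{\sinh br},\qquad b\propto 1/A, \tag{1.1}$$
which he inserts into the standard formulas for $\beta=1,4$, assuming that the limits involved can be exchanged. Related prescriptions were conjectured for other critical ensembles [9]. For the potential restricted to a half-line, which has no ghost, the bulk kernel is known at $\beta=2$ [10]. For that one-sided model, Santilli and Tierz [11] wrote the finite-$N$ partition functions at $\beta=1,4$ as Pfaffians. We know of no exact bulk solution of the orthogonal or symplectic model of Ref. [7].

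In this paper we regard the ghost as a particle reservoir. A window of the spectrum can lose a level to its mirror image. Its level number should therefore be governed by a pressure $p(z)$ depending on a fugacity $z$, and Canali's two numbers should be two features of this one function. What is the function?

Firstly, we compute $p(z)$ for $\beta=1,2,4$ and all $A$. The unitary case is included for comparison, and the new cases are $\beta=1,4$. Secondly, we obtain the bulk kernels in these two cases. Finally, we compare the results with the simulations and with Eq. (1.1).

Section II defines the model and states the results. Section III reduces the counting problem in a window to a partition function, which is evaluated in Section IV. Section V treats the correlation functions and the variance. The comparison is made in Section VI, and Section VII concludes.

## II. The plasma model and its solution

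With the normalization of the plasma Hamiltonian of Ref. [7], the joint density of the $N$ levels is
$$\mathcal P\propto\prod_{i<j}|\epsilon_i-\epsilon_j|^\beta\prod_i e^{-\frac{\beta A}{2}\ln^2|\epsilon_i|},\qquad \epsilon_i\in\mathbb R. \tag{2.1}$$
We describe a level by $x=(\tau,u)$, where
$$\tau=\operatorname{sgn}\epsilon,\qquad u=A\ln|\epsilon|+1-1/\beta ,$$
and write $\int dx=\sum_\tau\int du$. Label the levels by increasing modulus, $u_1<\dots<u_N$, and put $y_k=u_k-k$. Extracting the larger modulus from each factor $|\epsilon_i-\epsilon_j|$ and completing the squares turns (2.1) into $e^{-\beta\mathcal H}$, with
$$\mathcal H=\frac1{2A}\sum_k y_k^2+\sum_{i<j}U_{ij},\qquad U_{ij}=-\ln(1-\tau_i\tau_je_{ij}),\qquad e_{ij}=e^{-(u_j-u_i)/A}. \tag{2.2}$$
The moduli are thus tied to the integers, as in Ref. [6].

Each side of the origin has mean density $1/2$ in $u$. A *window of unfolded length $\sigma$* is a set
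$$I=\{\tau=+,\ w\le u\le w+2\sigma\},\qquad 0\le w\le w+2\sigma\le N.$$
It contains $n(I)$ levels, and $-I$ denotes its mirror image.

Throughout, $c$ and $C$ are positive constants depending only on $\beta$ and $A$, and $X\asymp Y$ means $cY\le X\le CY$. A bar denotes the average $\frac1\pi\int_0^\pi d\theta$.

### A. The equation of state

Define
$$g_1(\xi)=\frac{e^{-A\xi^2}}{\xi},\qquad g_2(\xi)=e^{-A\xi^2},\qquad g_4(\xi)=\xi\,e^{-2A\xi^2},$$
$$G_\beta(\theta)=\sum_{l\in\mathbb Z}g_\beta(\theta+2\pi l),\qquad \Sigma_\beta(\theta)=G_\beta(\theta)+G_\beta(\pi-\theta),\qquad T_\beta=\frac{G_\beta}{\Sigma_\beta}. \tag{2.3}$$
We often drop the subscript $\beta$. Note that $T(\pi-\theta)=1-T(\theta)$. We set $q=2$ for $\beta=1$, and $q=1$ for $\beta=2,4$.

Each $G_\beta$ is positive on $(0,\pi)$ and has an integrable logarithm. This is clear for $G_2$. The function $G_1$ is the alternating series $g_1(\theta)-g_1(2\pi-\theta)+g_1(2\pi+\theta)-\cdots$ with decreasing terms, and its first two terms sum to at least $c(\pi-\theta)$. By Jacobi's triple product, $G_4$ is a positive multiple of
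$$-\frac{d}{d\theta}\prod_{l\ge1}\big(1+2\rho^{2l-1}\cos\theta+\rho^{4l-2}\big),\qquad\rho=e^{-1/(8A)}.$$
Hence $G_4/\sin\theta$ is positive on the closed interval $[0,\pi]$.

**Theorem 1.** *Let $\beta\in\{1,2,4\}$ and $A>0$. The following hold uniformly in $N$ and in the window $I$.*

*(a) One has $\langle n(I)\rangle=\sigma+O(1)$. For each fixed $z\ge0$,*
$$\ln\langle z^{n(I)}\rangle=\sigma p(z)+O(1),\qquad p(z)=\frac2q\,\overline{\ln(1-T+z^qT)}. \tag{2.4}$$

*(b) The probability that $I$ is empty is $\asymp e^{-a\sigma}$, where*
$$a=-p(0)=-\frac2q\,\overline{\ln T}. \tag{2.5}$$
*For $k+2\sigma\le N$, the same estimate holds for the probability that level $k$ is positive and is followed by an unfolded spacing larger than $\sigma$.*

*(c) Assume that $N$ is even if $\beta=1$. Then*
$$\operatorname{var}n(I)=\eta\sigma+O(1),\qquad \operatorname{cov}\big(n(I),n(-I)\big)=-\eta\sigma+O(1),$$
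$$\eta=2q\,\overline{T(1-T)}. \tag{2.6}$$

### B. The bulk kernel

Let $\gamma_v$ be the centered normal density of variance $v$. For $j\in\mathbb Z$ define
$$\begin{aligned}
\beta=1:&\quad\phi_j(x)=\tau^{j-1}\gamma_A(u-j),&&\Phi_j(x)=\int\operatorname{sgn}(\epsilon'-\epsilon)\,\phi_j(x')\,dx',\\
\beta=4:&\quad\phi_j(x)=\tau^{j-1}\gamma_{2A}(2u-j-\tfrac12),&&\Phi_j(x)=\tau\,\partial_u\phi_j(x).
\end{aligned}$$
Let $\chi_j$ be the column vector $(\phi_j,\Phi_j)^t$. For $\beta=1$, with $\mathcal N$ the distribution function of $\gamma_A$,
$$\Phi_j=-2\tau\,\mathcal N(u-j)\quad(j\text{ odd}),\qquad \Phi_j=2\,\mathcal N(j-u)\quad(j\text{ even}). \tag{2.7}$$
Finally put
$$\mu_m=\frac1{2\pi}\int_0^\pi\frac{\sin m\theta}{\Sigma_\beta(\theta)}\,d\theta,\qquad \mu_*=\begin{cases}0,&\beta=1,\\ 1/\big(2\Sigma_4'(0)\big),&\beta=4.\end{cases}$$
The coefficients $\mu_m$ vanish for even $m$.

**Theorem 2.** *Let $A>0$, and let $\beta=4$, or $\beta=1$ with $N$ even. The correlation functions with respect to $dx$ are $\operatorname{Pf}[K_N(x_i,x_j)]$, where for $u,u'\in[0,N]$*
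$$K_N(x,x')=K(x,x')+O(e^{-cd}),\qquad d=\min(u,u',N-u,N-u'), \tag{2.8}$$
*and*
$$K(x,x')=\sum_{j,k\in\mathbb Z}\Big[\mu_{k-j}+\frac{(-1)^k-(-1)^j}{2}\mu_*\Big]\chi_j(x)\chi_k(x')^t-\delta_{\beta,1}\begin{pmatrix}0&0\\0&\operatorname{sgn}(\epsilon'-\epsilon)\end{pmatrix}. \tag{2.9}$$
*The series converges absolutely, and $K$ is invariant under a common shift of $u$ and $u'$ by $2$. For $u,u'\in[0,N]$ and all signs $\tau,\tau'$, the two-level cluster function satisfies*
$$|\det K_N(x,x')|\le Ce^{-c|u-u'|}. \tag{2.10}$$

The case $\tau'=-\tau$ describes the ghost correlations.

## III. From windows to partition functions

For a sign sequence $\tau=(\tau_1,\dots,\tau_N)$ with $N_+$ positive entries, let
$$W(\tau)=\int_{u_1<\dots<u_N}e^{-\beta\mathcal H}\,du,\qquad Z_N(z)=\sum_\tau W(\tau)\,z^{N_+}.$$
We need an auxiliary estimate of a kind familiar from one-dimensional and quasi-one-dimensional Coulomb systems [12]. Its proof uses Ruelle's method for unbounded spins [13].

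**Lemma.** *For all sign sequences $\tau,\tau'$, all $k$ and all $r\ge0$,*
$$\Pr(|y_k|\ge r\mid\tau)\le Ce^{-cr^2},\qquad W(\tau\tau')\asymp W(\tau)W(\tau'), \tag{3.1}$$
*where $\tau\tau'$ is the concatenation.*

### A. Proof of the lemma

We always have $U_{ij}\ge-e_{ij}$, and $U_{ij}\le Ce_{ij}$ when $u_j-u_i\ge1/4$. For an ordered configuration,
$$e_{ij}\le e^{-(j-i)/(2A)}+\mathbf 1[4|y_i|\ge j-i]+\mathbf 1[4|y_j|\ge j-i]. \tag{3.2}$$

Fix $\tau$ and $k$. Let $\Lambda_m$ be the block of labels within distance $m$ of $k$, and let $X_m=\sum_{j\in\Lambda_m}y_j^2$. Let $\mathcal H_m$ collect the terms of $\mathcal H$ that involve the block. Call the exterior *$\lambda$-tame* if
$$y_j^2\le\lambda(|j-k|-m)\qquad\text{for all }j\notin\Lambda_m.$$

Suppose the exterior is $\lambda$-tame, and sum (3.2) over the pairs meeting $\Lambda_m$. An exterior label contributes an indicator only if $|j-k|-m\le16\lambda$. The sum is therefore at most $Cm+8\sum_{\Lambda_m}|y_j|+C_\lambda$, where $C$ does not depend on $\lambda$. Hence
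$$\mathcal H_m\ge X_m/(4A)-Cm-C_\lambda. \tag{3.3}$$

For an opposite bound, put $l=\lceil2\sqrt\lambda\rceil$ and take $m\ge m_\lambda=2l+2$. Start from $u_j=j$. At each end of the block that has an exterior neighbor, halve the last $l$ spacings by moving particles inwards. This leaves a gap of at least $1$ to that neighbor. Then allow every particle of the block to move by at most $1/8$. On the resulting cube, of volume $4^{-|\Lambda_m|}$, all gaps involving the block are at least $1/4$. So
$$\mathcal H_m\le Cm+C_\lambda \tag{3.4}$$
on the cube. Conditionally on a tame exterior, (3.3) and (3.4) give
$$\Pr(X_m\ge X)\le\exp\big(-\beta X/(8A)+C_1m+C_\lambda\big), \tag{3.5}$$
with $C_1$ independent of $\lambda$.

Choose $\lambda=8A(C_1+1)/\beta$. If $y_k^2\ge R+\lambda m_\lambda$, there is a largest $m\ge m_\lambda$ with $X_m\ge R+\lambda m$. By maximality $X_{m+r}-X_m<\lambda r$ for all $r\ge1$, so the exterior of $\Lambda_m$ is tame. Summing (3.5) over $m$ gives probability at most $Ce^{-\beta R/(8A)}$. This proves the first half of (3.1).

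Now take $k=N$, a large fixed $\lambda$, and $m=m_\lambda$. By the tail bound just proved, the exterior is tame with probability at least $1/2$. By (3.3) and (3.4), the cube then has conditional probability at least $c$. The same argument applies to $k=1$, so
$$\Pr(y_N\le\tfrac14\mid\tau)\ge c,\qquad\Pr(y_1\ge-\tfrac14\mid\tau)\ge c. \tag{3.6}$$

Let $\tau$ have length $N$. Let $U_\times$ and $E_\times$ be the sums of $U_{ij}$ and $e_{ij}$ over $i\le N<j$. Given $\tau\tau'$, Eq. (3.2) and the tail bound show that $\langle E_\times\rangle\le C$. Dropping the constraint $u_N<u_{N+1}$ and using Jensen's inequality,
$$W(\tau)W(\tau')\ge W(\tau\tau')\langle e^{\beta U_\times}\rangle\ge W(\tau\tau')e^{-\beta\langle E_\times\rangle}\ge c\,W(\tau\tau').$$

Conversely, sample the two systems independently and shift the second by $N$. By (3.6), the event $u_{N+1}-u_N\ge1/2$ has probability at least $c$. On this event $U_\times\le CE_\times$, and the expectation of $E_\times$ restricted to it is bounded, again by (3.2). Markov's inequality shows that the union is ordered and has $U_\times\le C$ with probability at least $c$. Thus $W(\tau\tau')\ge cW(\tau)W(\tau')$. ∎

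### B. Counting in a window

The lemma gives $Z_{N+N'}(z)\asymp Z_N(z)Z_{N'}(z)$. Applying Fekete's lemma in both directions,
$$Z_N(z)\asymp e^{Nf(z)} \tag{3.7}$$
for some function $f$ on $[0,\infty)$. For the moment we *define* $p(z)=2[f(z)-f(1)]$ and $a=-p(0)$.

For any set $J$ of consecutive labels, the lemma also shows that the signs on $J$ equal $\tau'$ with probability $\asymp W(\tau')/Z_{|J|}(1)$. If $n_J$ is the number of positive signs on $J$, then
$$\langle z^{n_J}\rangle\asymp e^{|J|p(z)/2}. \tag{3.8}$$

Let $J$ be the set of labels in $[w,w+2\sigma]$. Call $k$ *misplaced* if exactly one of $k$ and $u_k$ lies in this interval. Let $\Delta$ be the largest distance from a misplaced label to the nearer endpoint, or zero if there is none. A misplaced label at distance $r$ has $|y_k|\ge r$. Therefore
$$\Pr(\Delta\ge r\mid\tau)\le Ce^{-cr^2}.$$

Both $|n(I)-n_J|$ and $\big|n(I)+n(-I)-|J|\big|$ are at most $4\Delta+2$. The first bound and (3.8) give $\ln\langle z^{n(I)}\rangle=\sigma p(z)+O(1)$ for $z>0$. The second bound and reflection symmetry give
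$$\langle n(I)\rangle=\sigma+O(1),\qquad \operatorname{var}n(I)+\operatorname{cov}\big(n(I),n(-I)\big)=O(1). \tag{3.9}$$

It remains to treat $z=0$. If $I$ is empty, all labels of $J$ farther than $\Delta$ from both endpoints are negative. By (3.8),
$$\Pr(n(I)=0)\le C\sum_{r\ge1}e^{-a(\sigma-r)}e^{-c(r-1)^2}\le Ce^{-a\sigma}.$$
For the lower bound, fix $r$ such that $\Pr(\Delta\ge r\mid\tau)\le1/2$ for all $\tau$. Make all labels within distance $r$ of $[w,w+2\sigma]$ negative, which has probability $\asymp e^{-a\sigma}$. Then $I$ is empty with conditional probability at least $1/2$.

For the spacing after level $k$, call $j>k$ misplaced if exactly one of $j-k$ and $u_j-u_k$ is at most $2\sigma$. This forces $|y_j-y_k|\ge|j-k-2\sigma|$, so the same two bounds apply. Prescribing $\tau_k=+$ changes only the constants.

Parts (a) and (b) of Theorem 1 are now reduced to computing $f$.

## IV. The partition function

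### A. Reduction to Gram determinants

Let $\beta=1$ and $N=2n$, or $\beta=4$ and $N=n$. Up to a constant depending on $j$, the function $\phi_j$ is $\epsilon^{j-1}$ times a factor independent of $j$. The Vandermonde formula and its confluent form identify $e^{-\beta\mathcal H}$ with
$$|\det[\phi_j(x_i)]|\quad(\beta=1),\qquad\det[\phi_j(x_i),\Phi_j(x_i)]\quad(\beta=4),$$
where $1\le j\le2n$. The proportionality factor has the form $\mathrm{const}^N$, as one sees by separating the moduli widely.

De Bruijn's formulas [14] now give $\mathrm{const}^NZ_N(z)=\operatorname{Pf}M(z)$. Here $M_{jk}$ is
$$\iint\operatorname{sgn}(\epsilon'-\epsilon)\,\phi_j(x)\phi_k(x')\,dx\,dx'\quad(\beta=1),\qquad\int(\phi_j\Phi_k-\Phi_j\phi_k)\,dx\quad(\beta=4),$$
with a factor $z$ inserted for each positive integration variable.

Put $m=k-j$. The integral over positive variables alone is the Gaussian integral of Ref. [11]. It equals $\operatorname{erf}\big(m/(2\sqrt A)\big)$ for $\beta=1$, and $\frac m{4\pi A}\sqrt{\frac{\pi}{2A}}\,e^{-m^2/(8A)}$ for $\beta=4$. In both cases this is
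$$\frac1\pi\int_{\mathbb R}g_\beta(\xi)\sin m\xi\,d\xi=2\,\overline{G_\beta\sin m\theta}.$$
The negative variables give $-(-1)^m$ times the same number. For $\beta=1$ there are also two mixed terms, which factorize. Altogether
$$M_{jk}(z)=\overline{F_z\sin m\theta}+\delta_{\beta,1}\,z\big[(-1)^k-(-1)^j\big],\qquad F_z=2\big[z^qG(\theta)+G(\pi-\theta)\big]. \tag{4.1}$$

The matrix $M$ changes sign when both indices are reflected by $j\mapsto2n+1-j$. Following Gordon's treatment of Toeplitz Pfaffians [15], we pass to the basis $v_a^\pm=\mathbf e_{n+a}\pm\mathbf e_{n+1-a}$, $1\le a\le n$. The two diagonal blocks vanish, so
$$\operatorname{Pf}M=\pm\det\big[\tfrac12(v_a^+)^tMv_b^-\big].$$
Introduce the polynomials
$$\pi_a^+(\cos\theta)=\frac{\cos(a-\frac12)\theta}{\cos\frac12\theta},\qquad\pi_a^-(\cos\theta)=\frac{\sin(a-\frac12)\theta}{\sin\frac12\theta}.$$
They have degree $a-1$ and leading coefficient $2^{a-1}$, and they satisfy $\pi_a^+(1)=1$ and $\pi_b^-(-1)=(-1)^{b-1}$. With $\omega_z=F_z\sin\theta$, Eq. (4.1) gives
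$$\tfrac12(v_a^+)^tMv_b^-=\overline{\omega_z\,\pi_a^+\pi_b^-}+2\delta_{\beta,1}\,z\,(-1)^{n-1}\pi_a^+(1)\,\pi_b^-(-1).$$

Row and column operations replace the polynomials by monomials. We then apply Andréief's identity, treating the last term as a point mass, which can be used at most once. When it is used, it contributes the factor $\prod_i(1-\cos\theta_i)(-1-\cos\theta_i)$ in the remaining $n-1$ variables. Writing
$$D_n[\omega]=\det\Big[\int_0^\pi\omega(\theta)\cos^{a+b}\theta\,d\theta\Big]_{a,b=0}^{n-1},$$
we obtain the exact formula
$$\operatorname{Pf}M(z)=\Big(\frac{2^{n-1}}{\pi}\Big)^{n}\Big\{D_n[\omega_z]+2\pi\,\delta_{\beta,1}\,z\,D_{n-1}[\omega_z\sin^2\theta]\Big\}. \tag{4.2}$$
The overall sign is fixed by positivity. As a check, for $\beta=1$ and $N=2$ both sides equal $(z^2+1)\operatorname{erf}\big(1/(2\sqrt A)\big)+2z$.

### B. The thermodynamic limit

Szegő's theorem [16] states that if $\omega\ge0$ and both $\omega$ and $\ln\omega$ are integrable on $(0,\pi)$, then
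$$D_{n+1}[\omega]/D_n[\omega]\sim2\pi\,4^{-n}\exp\overline{\ln\omega}.$$
Since $\overline{\ln(2\sin\theta)}=0$, the two terms of (4.2) have the same exponential rate whenever both are present. For every $z\ge0$,
$$\lim_{n\to\infty}\frac1n\ln\operatorname{Pf}M(z)=\overline{\ln F_z}. \tag{4.3}$$
Now $F_z/F_1=1-T+z^qT$ and $n=N/q$, which gives (2.4). The limit in (3.7) exists along all $N$, so it was enough to compute it for even $N$.

For $\beta=2$, take $\phi_j=\tau^{j-1}\gamma_A(u-j)$. Andréief's identity expresses $\mathrm{const}^NZ_N(z)$ as the $N\times N$ Toeplitz determinant with entries $[z+(-1)^m]\gamma_{2A}(m)$. Its symbol is $zG_2(\theta)+G_2(\pi-\theta)$, and Szegő's limit theorem again gives (2.4). This completes the proof of Theorem 1(a,b).

### C. The number of positive levels

Each of the determinants above has the form $\det(z^q\Gamma_++\Gamma_-)$ with $\Gamma_\pm$ positive definite. After normalization at $z=1$, it is a product of factors $1-\lambda_i+z^q\lambda_i$ with $0<\lambda_i<1$. Its logarithm divided by $N$ is therefore analytic and uniformly bounded near $z=1$. By Vitali's theorem, the limit may be differentiated there.

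For $\beta=1$, the two terms of (4.2) are the generating functions of $N_+$ on the events that $N_+$ is even and odd. Given its parity, $N_+$ is thus a constant plus *twice* a sum of independent Bernoulli variables. This explains the value $q=2$. Since $N$ is even, reflection symmetry makes both conditional means equal to $N/2$. The variance is then a weighted average of the two conditional variances.

In all three cases we conclude that
$$\operatorname{var}N_+=\tfrac12N\,(z\partial_z)^2p\big|_{z=1}+o(N)=\tfrac12\eta N+o(N), \tag{4.4}$$
with $\eta$ given by (2.6).

## V. The correlation functions

### A. The finite-$N$ kernel

Set $z=1$. For $\beta=1,4$, the entries of $M$ between indices of equal parity vanish. The remaining block is
$$B_{ab}=M_{2a-1,2b}=2\,\overline{\Sigma\sin m\theta}+2\delta_{\beta,1},\qquad m=2(b-a)+1,$$
and $\det B=\operatorname{Pf}M$.

We use the general kernel formula of Tracy and Widom, in the form given by Rains (Theorem 1.1 and Corollary 1.3 of Ref. [17]). It states that the correlation functions are Pfaffians of the kernel $\sum_{j,k}(M^{-1})_{kj}\chi_j(x)\chi_k(x')^t$, minus the sign term of (2.9) when $\beta=1$. In our case,
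$$K_N(x,x')=L_N(x,x')-L_N(x',x)^t-\delta_{\beta,1}\begin{pmatrix}0&0\\0&\operatorname{sgn}(\epsilon'-\epsilon)\end{pmatrix},$$
$$L_N(x,x')=\sum_{a,b=1}^n(B^{-1})_{ba}\,\chi_{2a-1}(x)\chi_{2b}(x')^t. \tag{5.1}$$

The symbol of $B$ has a pole for $\beta=1$ and a zero for $\beta=4$. We remove this singularity by defining
$$t(2\theta)=4\Sigma_1(\theta)\sin\theta\quad(\beta=1),\qquad t(2\theta)=\Sigma_4(\theta)/\sin\theta\quad(\beta=4).$$
By Section II A, $t$ is even, positive and real analytic on the circle. Let $t_r$ and $\hat t_r$ be the Fourier coefficients of $t$ and $1/t$. Both decay exponentially. Let $Q=(t_{b-a})_{a,b=1}^n$ and $d_a=\min(a,n-a)$. Then
$$|(Q^{-1})_{ab}|\le Ce^{-c|a-b|},\qquad|(Q^{-1})_{ab}-\hat t_{b-a}|\le Ce^{-c(d_a+d_b)}. \tag{5.2}$$

The first bound is the Combes-Thomas argument. We have $Q\ge\min t$, and conjugation by $\operatorname{diag}(e^{\delta a})$ changes $Q$ by $O(\delta)$ in norm. For the second, the product of $Q$ with the $n\times n$ matrix $(\hat t_{b-a})$ differs from the identity by the entries
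$$-\sum_{a'\notin[1,n]}t_{a'-a}\,\hat t_{b-a'}=O\big(e^{-c(d_a+d_b)}\big).$$
Multiplying by $Q^{-1}$ gives the claim.

The strong Szegő theorem [16] gives $\det Q\asymp\exp(n\,\overline{\ln t})$, and $\overline{\ln t}=\overline{\ln2\Sigma}$. By (3.7) and (4.3), $\det B$ obeys the same estimate. Hence
$$\det B\asymp\det Q. \tag{5.3}$$
This will control the denominators in the rank-one corrections below.

Finally, let $\nabla$ be the matrix with columns $\mathbf e_b-\mathbf e_{b-1}$, where $\mathbf e_0=0$. Its determinant is one.

### B. Orthogonal ensemble

The formula for $B_{ab}$ makes sense for all integers $a,b$, and it satisfies $B_{ab}-B_{a,b-1}=t_{b-a}$. Thus
$$B\nabla=\tilde Q:=Q+v\,\mathbf e_1^t,\qquad v_a=B_{a0}=2+2\operatorname{erf}\frac{1-2a}{2\sqrt A}=O(e^{-ca}).$$
The Sherman-Morrison formula gives
$$\tilde Q^{-1}=Q^{-1}-\frac{\det Q}{\det B}\,Q^{-1}v\,\mathbf e_1^tQ^{-1}.$$
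By (5.3), the correction has entries $O(e^{-c(a+b)})$. So $\tilde Q^{-1}$ also satisfies (5.2). Since $B^{-1}=\nabla\tilde Q^{-1}$,
$$L_N(x,x')=\sum_{a,b=1}^n(\tilde Q^{-1})_{ba}\,\chi_{2a-1}(x)\big[\chi_{2b}(x')-\chi_{2b-2}(x')\big]^t, \tag{5.4}$$
where $\chi_0$ is omitted.

Let $u,u'\in[0,N]$. By (2.7), the bracket is $O(e^{-|u'-2b|})$. Also
$$\phi_{2a-1}(x)=O(e^{-|u-2a|}),\qquad\Phi_{2a-1}(x)=O(e^{-(2a-u)_+}).$$
The first row of $L_N(x,x')$ is therefore $O(e^{-c|u-u'|})$, and the second is $O(e^{-c(u'-u)_+})$. For $u\le u'$, the matrix $K_N(x,x')$ is bounded and its first column is $O(e^{-c(u'-u)})$. This proves (2.10), since $K_N(x',x)=-K_N(x,x')^t$.

By (5.2), replacing $(\tilde Q^{-1})_{ba}$ by $\hat t_{b-a}$ in (5.4) and extending the sums to $\mathbb Z$ costs $O(e^{-cd})$. Summation by parts in $b$ then produces the coefficient
$$\hat t_{b-a}-\hat t_{b-a+1}=\frac1\pi\int_0^\pi\frac{2\sin\theta\,\sin m\theta}{4\Sigma_1\sin\theta}\,d\theta=\mu_m.$$
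These sums converge absolutely. Indeed $\mu_m$ decays exponentially, $\chi_{2a-1}$ decays as $a\to+\infty$, and $\chi_{2b}$ decays as $b\to-\infty$. This proves (2.8) and (2.9) for $\beta=1$.

### C. Symplectic ensemble

Now $B_{ab}=t_{b-a}-t_{b-a+1}$, so
$$B=Q\nabla^t-v\,\mathbf e_n^t,\qquad v_a=t_{n+1-a}=O(e^{-c(n-a)}).$$
The inverse $R$ of $Q\nabla^t$ has entries $R_{ba}=\sum_{b'=1}^b(Q^{-1})_{b'a}$. By (5.2), these are bounded and satisfy
$$R_{ba}=R_{na}\mathbf 1[b\ge a]+O(e^{-c|a-b|}).$$
The Sherman-Morrison formula and (5.3) give
$$(B^{-1})_{ba}=R_{ba}+s_bR_{na},\qquad s_b=\frac{\det Q}{\det B}(Rv)_b=O(e^{-c(n-b)}). \tag{5.5}$$
Consequently
$$(B^{-1})_{ba}=(1+s_b)R_{na}\mathbf 1[b\ge a]+O(e^{-c|a-b|}).$$

Every $\chi_j$ now has Gaussian decay in $2u-j$. For $u\le u'$ it follows that
$$K_N(x,x')=\Big(\sum_aR_{na}\,\chi_{2a-1}(x)\Big)\Big(\sum_b(1+s_b)\,\chi_{2b}(x')\Big)^t+O(e^{-c(u'-u)}).$$
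The first term is bounded and has rank one. This proves (2.10).

Equations (5.2) and (5.5) also give
$$(B^{-1})_{ba}=\sum_{r\le b-a}\hat t_r+O(e^{-cd_a}+e^{-cd_b}).$$
Because $\hat t_r$ is even in $r$, summing the Dirichlet kernel yields
$$\sum_{r\le b-a}\hat t_r=\frac1{2t(0)}+\frac1{2\pi}\int_0^\pi\frac{\sin m\theta}{t(2\theta)\sin\theta}\,d\theta=\mu_*+\mu_m.$$
Substitution in (5.1) proves (2.8) and (2.9) for $\beta=4$.

In both ensembles, the periodicity of $K$ follows by shifting the summation indices. Theorem 2 is proved. ∎

### D. The number variance

The Pfaffian form of the correlation functions gives
$$\operatorname{var}n(I)=\int_I(K_N)_{12}(x,x)\,dx-\iint_{I\times I}\det K_N(x,x')\,dx\,dx'. \tag{5.6}$$
The kernel $K$ is a limit of translates of $K_N$, so it is bounded and obeys (2.10). Combining this with (2.8),
$$|\det K_N-\det K|\le Ce^{-c(d+|u-u'|)}.$$
The right side has a bounded integral over $[0,N]^2$. We may therefore replace $K_N$ by $K$ in (5.6) with an error $O(1)$. Periodicity and exponential decay then give
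$$\operatorname{var}n(I)=\eta'\sigma+O(1)$$
for some constant $\eta'$.

For $\beta=2$ the scalar kernel is $\sum_{j,k}(Q^{-1})_{jk}\phi_j(x)\phi_k(x')$, with $t=\Sigma_2$ and $n=N$. The cluster function is its square, and (5.2) leads directly to the same conclusion.

To identify $\eta'$, take the largest window, $w=0$ and $2\sigma=N$. By the lemma, $N_+-n(I)$ has a bounded second moment. Comparison with (4.4) gives $\eta'=\eta$. The covariance follows from (3.9), and Theorem 1 is proved. ∎

## VI. Discussion and comparison with the critical statistics

### A. The Monte Carlo point

For $\beta=1$ and $A=0.4$, the function $4T(1-T)$ takes the values
$$0,\quad0.0260,\quad0.1674,\quad0.5970,\quad1$$
at $\theta=0,\pi/8,\pi/4,3\pi/8,\pi/2$. Numerical quadrature of (2.5) and (2.6) gives
$$\eta\approx0.323,\qquad a\approx1.907. \tag{6.1}$$
The first number agrees with Canali's measured slope $0.32\pm0.02$. The second agrees with the Anderson value $a\approx1.9$, from the spacing distribution to which he fitted $A$.

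The Anderson slopes quoted in Ref. [7] are $0.27$ and $0.30$. The remaining difference can no longer be attributed to Monte Carlo error in the RME. Our results do not decide whether it comes from the Anderson data or from a real difference between the models.

### B. Large $A$

Put $v=\theta-\pi/2$. Keeping the leading term of each sum in (2.3),
$$\ln\frac{1-T}{T}=q\Big[\beta\pi Av+(2-\beta)\operatorname{artanh}\frac{2v}{\pi}\Big]+\text{remainder}. \tag{6.2}$$
The remainder is exponentially small in $A$ for $|v|\le\pi/4$. Its integral in absolute value is $O(1/A)$, coming from layers of width $1/A$ at the endpoints. For $|v|>\pi/4$, the product $T(1-T)$ is exponentially small.

The integral (2.6) is concentrated at $v=O(1/A)$, where the inverse hyperbolic tangent may be linearized. In (2.5), the leading terms come from integrating the positive part of (6.2). As $A\to\infty$ we find
$$\eta=\frac{2}{\beta\pi^2A+2(2-\beta)}+O(A^{-4}),\qquad a=\frac{\beta\pi^2A}{4}+(2-\beta)\ln2+O(A^{-1}). \tag{6.3}$$

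The approximation of Ref. [8] gives a slope proportional to $1/A$ in all three classes, up to exponentially small terms. Equation (6.3) confirms this only for $\beta=2$. At the Monte Carlo point the correction is large: the leading term $2/(\pi^2A)$ equals $0.51$, while the corrected expression gives $0.336$.

The origin of the correction can be seen in the kernel. For $\beta=1$ and $\tau=\tau'=+$, write $\Phi_k(x')=\operatorname{erf}\big((k-u')/\sqrt{2A}\big)+(-1)^k$, and use $\sum_m\mu_m\sin m\xi=1/(2\Sigma_1(\xi))$. Averaging $K_{12}$ over a period at fixed $r=u-u'$ gives
$$\frac1{2\pi}\int_{\mathbb R}\frac{g_1(\xi)}{\Sigma_1(\xi)}\cos r\xi\;d\xi .$$
Near the Fermi point $\xi=\pi/2$, and up to exponentially small terms,
$$\frac{g_1(\xi)}{\Sigma_1(\xi)}\simeq\Big[1+\frac{\xi}{\pi-\xi}\,e^{2\pi A(\xi-\pi/2)}\Big]^{-1}.$$
The kernel (1.1) corresponds to a Fermi function without the factor $\xi/(\pi-\xi)$. To first order near the Fermi point, this factor replaces $\pi^2A$ by $\pi^2A+2$. A fit of (1.1) with a free parameter can absorb that shift, which is consistent with the good fits found in Ref. [8].

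Eliminating $A$ from (6.3) gives a relation with no adjustable parameter:
$$\eta a=\tfrac12+(2-\beta)\big(\ln2-\tfrac12\big)\eta+O(\eta^2). \tag{6.4}$$
The leading term is the relation proposed by Altshuler *et al.* [18]. In these ensembles it acquires a first-order correction, positive for orthogonal symmetry and negative for symplectic symmetry.

## VII. Conclusions

We have solved the orthogonal and symplectic RME with squared logarithmic confinement in the bulk of the spectrum, for every value of $A$. One function $T_\beta$ determines the counting statistics of a long window, the slope of the variance, the strength of the ghost and the decay rate of large spacings. Its denominator $\Sigma_\beta$ enters the kernel that gives all correlation functions.

The proofs concern the potential (2.1) itself, and other regularizations at the origin are not treated. For $\beta=1$, the kernel and the variance have been obtained for even $N$. The spacing estimate concerns the integrated tail and holds up to constant factors. We prove no statement about the Anderson model, but the random matrix side of the comparison made in Ref. [7] is now known exactly.
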